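# A short proof that the Yeo-Johnson negative log-likelihood is strictly convex

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Yeo-Johnson (YJ) transformation depends on one real parameter, usually fitted by maximum likelihood. Marchand et al. showed that the corresponding negative log-likelihood is strictly convex. Their proof splits the sample by sign and relies on the analogous theorem of Kouider and Chen for the Box-Cox transformation. We give a self-contained proof in a few lines. The variance of the transformed sample is a sum of squared differences, each difference is an integral of exponential functions of the parameter, and Hölder's inequality concludes. The argument needs no case analysis on the sample and no derivative in the parameter. It also proves the Box-Cox result that the earlier proof takes as an input.

## 1 Introduction

Power transformations are a common way to bring a skewed sample closer to a Gaussian one. The Box-Cox family [2] handles positive data, and the Yeo-Johnson (YJ) family [11] handles data of either sign. In both cases, a parameter $\lambda\in\mathbb R$ is chosen by minimizing a negative log-likelihood.

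**Convexity of the likelihood.** Kouider and Chen [6] established convexity for the Box-Cox family. Marchand, Muzellec, Beguier, Ogier du Terrail and Andreux [7, Proposition 3.1] then proved strict convexity for the YJ family. This theorem underlies their federated protocol SecureFedYJ, which locates the optimal $\lambda$ from signs of the derivative alone. Recent work by Xu and Cormode [10] on numerical stability refers to [6, 7] for convexity, and we know of no other proof of the YJ case.

**The existing proof.** The argument of [7, Appendix C] separates the non-negative samples from the negative ones, and decomposes the variance into two within-group terms and one between-group term. The within-group terms are log-convex by the theorem of [6]. The between-group term is reduced to the log-convexity of $\lambda\mapsto(a^\lambda-1)/\lambda$, which is checked by repeated differentiation in $\lambda$ and $a$. A lemma on sums of log-convex functions assembles the pieces. Two further arguments treat degenerate groups and strictness.

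**Problem and contributions.** Our goal is a direct proof that does not depend on [6].

1. We prove the theorem of [7] in full generality from two elementary identities and Hölder's inequality (Section 3). The key step is to treat the samples two at a time and to integrate between them, so that their signs no longer matter.
2. We show that the same proof covers the Box-Cox family, and that the same identities guarantee that the minimum is attained (Section 4).

The tools are classical. Log-convexity is preserved by sums and integrals, a principle familiar from the theory of the Gamma function [1]; see also [3, Section 3.5]. Writing $(y^\lambda-x^\lambda)/\lambda$ as $\int_x^y t^{\lambda-1}dt$ is standard in the study of Stolarsky's means [9]. Expressing the variance of a transformed variable through the derivative of the transformation is the idea behind Hoeffding's covariance identity; see [8, Section 2]. Our contribution is to apply these ideas to the YJ likelihood.

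## 2 Background

**The Yeo-Johnson transformation.** For $\lambda,x\in\mathbb R$, let

$$
\Psi(\lambda,x)=\begin{cases}
[(1+x)^\lambda-1]/\lambda, & x\ge 0,\ \lambda\ne0,\\
\log(1+x), & x\ge0,\ \lambda=0,\\
-[(1-x)^{2-\lambda}-1]/(2-\lambda), & x<0,\ \lambda\neq2,\\
-\log(1-x), & x<0,\ \lambda=2.
\end{cases}
$$

Set $\varphi(t)=\operatorname{sgn}(t)\log(1+|t|)$, which is continuous and strictly increasing on $\mathbb R$. The function $e^{(\lambda-1)\varphi(t)}$ equals $(1+t)^{\lambda-1}$ for $t\ge0$ and $(1-t)^{1-\lambda}$ for $t<0$. Integrating it gives all four lines of the definition:

$$
\Psi(\lambda,x)=\int_0^x e^{(\lambda-1)\varphi(t)}\,dt. \tag{1}
$$

The integrand is the Jacobian factor already used to derive the likelihood in [11] and [7, Appendix A.1].

**The Yeo-Johnson likelihood.** Fix real numbers $x_1,\dots,x_n$. Write $y_i=\Psi(\lambda,x_i)$, let $\bar y$ be the mean of the $y_i$, and let $\sigma^2(\lambda)=\frac1n\sum_i(y_i-\bar y)^2$. After optimizing over the Gaussian mean and variance, the negative log-likelihood is

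$$
-\log\mathcal L_{\mathrm{YJ}}(\lambda)=\frac n2\log\sigma^2(\lambda)-(\lambda-1)\sum_{i=1}^n\varphi(x_i)+C, \tag{2}
$$

where $C$ depends only on $n$. As in [7, Appendix C.3], we assume that the $x_i$ are not all equal. Otherwise $\sigma^2$ vanishes identically and (2) is undefined.

**Lagrange's identity.** Expanding the squares gives the usual pairwise formula for the variance (see e.g. [4, Section 2.1]):

$$
n^2\sigma^2(\lambda)=n\sum_i y_i^2-\Big(\sum_i y_i\Big)^2=\sum_{i<j}(y_j-y_i)^2. \tag{3}
$$

**Hölder's inequality.** Let $0<\theta<1$, and let $f,g$ be positive continuous functions on a compact interval of positive length. Then [5]

$$
\int f^\theta g^{1-\theta}\le\Big(\int f\Big)^{\theta}\Big(\int g\Big)^{1-\theta}, \tag{4}
$$

and the inequality is strict unless $f/g$ is constant. To see this, rescale so that $\int f=\int g=1$, and integrate the inequality $f^\theta g^{1-\theta}\le\theta f+(1-\theta)g$, which is strict wherever $f\ne g$. The same argument applies to finite sums of positive numbers.

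## 3 A direct proof of strict convexity

**Proposition 3.1** (Marchand et al. [7])**.** *If $x_1,\dots,x_n\in\mathbb R$ are not all equal, then $\lambda\mapsto-\log\mathcal L_{\mathrm{YJ}}(\lambda)$ is strictly convex on $\mathbb R$.*

**Proof.** The last two terms of (2) are affine in $\lambda$, so it suffices to show that $\log\sigma^2$ is strictly convex. Pairs of equal samples contribute nothing to (3). Hence, by (1),

$$
n^2\sigma^2(\lambda)=\sum_{(i,j):\,x_i<x_j}d_{ij}(\lambda)^2,
\qquad
d_{ij}(\lambda)=\int_{x_i}^{x_j}e^{(\lambda-1)\varphi(t)}\,dt>0, \tag{5}
$$

and this sum is not empty.

Let $\lambda=\theta a+(1-\theta)b$ with $a\ne b$ and $0<\theta<1$. Apply (4) on $[x_i,x_j]$ to $f=e^{(a-1)\varphi}$ and $g=e^{(b-1)\varphi}$. Their ratio $e^{(a-b)\varphi}$ is not constant, since $\varphi$ is strictly increasing. Therefore

$$
d_{ij}(\lambda)<d_{ij}(a)^\theta\,d_{ij}(b)^{1-\theta}.
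$$

Squaring, summing over the pairs, and applying (4) for sums, we get

$$
\sigma^2(\lambda)<\frac1{n^2}\sum_{(i,j):\,x_i<x_j}\big[d_{ij}(a)^2\big]^\theta\big[d_{ij}(b)^2\big]^{1-\theta}\le\big[\sigma^2(a)\big]^\theta\big[\sigma^2(b)\big]^{1-\theta}.
$$

Taking logarithms gives $\log\sigma^2(\lambda)<\theta\log\sigma^2(a)+(1-\theta)\log\sigma^2(b)$. $\blacksquare$

**Comparison with the original proof.** The integral $d_{ij}$ has the same form whether or not $[x_i,x_j]$ contains $0$. This removes the split by sign, and with it the between-group term and the degenerate cases. The values $\lambda=0$ and $\lambda=2$ are not special in (1). Finally, Hölder's inequality replaces the appeal to [6], the derivative computations, and the separate argument for strictness.

## 4 Applications

**The Box-Cox transformation.** Section 3 uses only that $\varphi$ is continuous and strictly increasing on an interval containing the data, and that the transformation is a primitive of $e^{(\lambda-1)\varphi}$. For $x>0$, the Box-Cox transformation is

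$$
\Phi(\lambda,x)=\int_1^x e^{(\lambda-1)\log t}\,dt,
$$

which equals $(x^\lambda-1)/\lambda$ for $\lambda\ne0$ and $\log x$ for $\lambda=0$. Its negative log-likelihood is (2) with $\varphi=\log$ and $y_i=\Phi(\lambda,x_i)$. The proof therefore applies unchanged. For positive samples that are not all equal, the Box-Cox log-variance and negative log-likelihood are strictly convex. This is the statement that [7] imports from [6].

**Existence of the minimizer.** The exponential search of [7] begins by bracketing a sign change of the derivative. A strictly convex function need not have one, but Eq. (5) shows that the YJ objective does.

**Proposition 4.1.** *If $x_1,\dots,x_n$ are not all equal, then $\ell=-\log\mathcal L_{\mathrm{YJ}}$ has a unique minimizer $\lambda_*\in\mathbb R$. Moreover, $\ell'(\lambda)<0$ for $\lambda<\lambda_*$ and $\ell'(\lambda)>0$ for $\lambda>\lambda_*$.*

**Proof.** Let $p=\min_i x_i$, $q=\max_i x_i$ and $c=\frac1n\sum_i\varphi(x_i)$, so that $\varphi(p)<c<\varphi(q)$. Keep in (5) a single pair with $x_i=p$ and $x_j=q$. Substituting in (2) gives

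$$
\ell(\lambda)\ge n\log\int_p^q e^{(\lambda-1)(\varphi(t)-c)}\,dt-n\log n+C.
$$

For some $\varepsilon>0$, we have $\varphi-c\ge\varepsilon$ on an interval of positive length ending at $q$, and $\varphi-c\le-\varepsilon$ on one starting at $p$. Hence $\ell(\lambda)\to+\infty$ as $\lambda\to\pm\infty$. Differentiation under the integral sign in (5) shows that $\ell$ is smooth, so it attains its minimum at some $\lambda_*$, where $\ell'(\lambda_*)=0$. By Proposition 3.1, $\ell'$ is strictly increasing, which gives uniqueness and the stated signs. $\blacksquare$

## 5 Conclusion

**Summary of our contributions.** Strict convexity of the YJ negative log-likelihood follows from the representation (5) and two uses of Hölder's inequality. The same representation gives the Box-Cox case and the existence of the maximum likelihood estimate.

**Limitations and future work.** Like [7], we treat samples with a common mean. In a general regression model, the residual sum of squares need not be a non-negative combination of squared differences, so the argument does not carry over as it stands. We also know [6] only through the accounts in [7, 10], and we therefore claim no novelty for the method in the Box-Cox case.

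## References

[1] E. Artin. *The Gamma Function*. Holt, Rinehart and Winston, 1964.

[2] G. E. P. Box and D. R. Cox. An analysis of transformations. *Journal of the Royal Statistical Society, Series B*, 26(2):211–252, 1964.

[3] S. Boyd and L. Vandenberghe. *Convex Optimization*. Cambridge University Press, 2004.

[4] M. Ernst, G. Reinert, and Y. Swan. On infinite covariance expansions. arXiv:1906.08376, 2019.

[5] G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

[6] E. Kouider and H. Chen. Concavity of Box-Cox log-likelihood function. *Statistics & Probability Letters*, 25(2):171–175, 1995.

[7] T. Marchand, B. Muzellec, C. Beguier, J. Ogier du Terrail, and M. Andreux. SecureFedYJ: a safe feature Gaussianization protocol for Federated Learning. In *NeurIPS*, 2022. arXiv:2210.01639.

[8] A. Saumard and J. A. Wellner. Efron's monotonicity property for measures on $\mathbb R^2$. arXiv:1707.04472, 2017.

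[9] K. B. Stolarsky. Generalizations of the logarithmic mean. *Mathematics Magazine*, 48(2):87–92, 1975.

[10] X. Xu and G. Cormode. Power transform revisited: numerically stable, and federated. In *AISTATS*, 2026. arXiv:2510.04995.

[11] I.-K. Yeo and R. A. Johnson. A new family of power transformations to improve normality or symmetry. *Biometrika*, 87(4):954–959, 2000.
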